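\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\paradot#1{\par\medskip\noindent{\bfseries\boldmath #1.}}
\def\qed{\hspace*{\fill}$\Box$\par\medskip}
\def\e{{\rm e}}
\def\eps{\varepsilon}
\def\one{{\bf 1}}
\def\EE{{\cal E}}
\def\CC{{\cal C}}

\begin{document}
\title{\bf How Much Independence Does\\ the Perturbed Leader Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ``Follow the Perturbed Leader'' (FPL) algorithm gives every
expert an independent random perturbation. For a large or infinite
class one would rather compute the perturbations by a hash function,
which makes them only $d$-wise independent. We determine the regret
that this guarantees. For many experts, its dependence on the number
$T$ of steps is $T^{3/4}$ for $d=2,3$, $T^{3/5}$ for $d=4,5$,
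$\sqrt{T\ln T}$ for $d=6,7$, and $\sqrt T$ for $d\geq8$. The upper
and lower bounds match within constant factors, also in the number of
experts, and the lower bounds hold for every continuous noise
distribution. So the threshold for optimal regret is exactly eight.
From $d=8$ on we also recover the loss bounds of Hutter and Poland
for adaptive learning rate and countable classes with arbitrary
weights, with constants that approach theirs exponentially fast
in~$d$.
\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In Prediction with Expert Advice, a master algorithm repeatedly
selects one expert from a given class and suffers that expert's loss.
Its regret is the amount by which its total loss exceeds that of the
best expert. With $n$ experts and $T\geq\ln n$ steps, the smallest
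expected regret that can be guaranteed is of order $\sqrt{T\ln n}$.

A simple way to reach this order is ``Follow the Perturbed Leader''
(FPL): subtract a random number from the past loss of each expert,
and select the expert which then looks best. The method is due to
Hannan \cite{Han57}, and its modern analysis to Kalai and Vempala
\cite{KV05}. Hutter and Poland \cite{HP05} extended it to adaptive
learning rates and countable classes with arbitrary weights. Many
other perturbations have been studied since, for instance in
\cite{DLN13,ALST14}, nearly always with independent components.

Independence means that FPL draws and remembers one random number per
expert, and hence infinitely many for the classes of \cite{HP05}. But
only half of the analysis uses it. The lemma of \cite{HP05} which
bounds the damage done by the perturbation explicitly allows
dependent variables. Independence enters only when one shows that the
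leader is stable. This suggests a question: {\em how much
independence does stability need?} We use the usual scale. A family
of random variables is {\em $d$-wise independent} if any $d$ of them
are independent. The values of a random polynomial with $d$
coefficients form such a family \cite{WC81}.

Such questions are well studied for data structures. Linear probing,
for example, needs exactly 5-wise independence \cite{PPR09,PT16}. The
closest relative of our problem is min-wise hashing \cite{BCFM00},
where each element should be the minimum with about the right
probability. Relative accuracy $\eps$ takes
$d=\Theta(\ln\frac1\eps)$ \cite{Ind01,PT16}. If one analyzes FPL by
comparison with its fully independent version, one needs
$\eps\approx1/\sqrt T$, so $d$ has to grow with $T$.

We show that $d=8$ suffices for all $T$ and all countable classes,
and that $d=7$ does not. Below the threshold FPL still learns, and we
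find the exact rates (Table~\ref{tab}). Even pairwise independence
gives regret $O(T^{3/4}(\ln n)^{1/4})$. Neither another continuous
noise distribution nor another decreasing schedule of learning rates
improves these rates. To our knowledge the question has not been
considered before. Related work is discussed in
Section~\ref{secConc}.

Section~\ref{secSetup} fixes the notation. Section~\ref{secTies}
bounds the probability that the two best experts nearly tie.
Section~\ref{secFFPL} turns this into a comparison of FPL with its
infeasible variant, and Section~\ref{secBounds} derives the regret
bounds. Section~\ref{secBad} constructs $d$-wise independent
perturbations with many near-ties, which give the lower bound of
Section~\ref{secLow}. Section~\ref{secMisc} treats explicit
perturbations, random bits and adaptive adversaries.
Section~\ref{secConc} closes with comparisons and open problems.

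%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup and Notation}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Setup}
There are $2\leq n\leq\infty$ experts. Expert $i$ has complexity
$k^i\geq0$, where $\sum_i\e^{-k^i}\leq1$, and suffers loss
$s_t^i\in[0,1]$ at time $t$. The losses are fixed in advance. We
write $s_{1:t}=s_1+\dots+s_t$ and $s_{<t}=s_{1:t-1}$, likewise for
other sequences, and $s_{1:T}^{min}=\min_is_{1:T}^i$ for finite $n$.

\paradot{FPL with $d$-wise independent perturbation}
Let $d\geq2$.
\begin{quote}
Draw $d$-wise independent $q^1,q^2,\dots$ with
$P[q^i\geq x]=\e^{-x}$ for $x\geq0$.\\
For $t=1,\dots,T$:\\
-- Fix a learning rate $\eta_t>0$.\\
-- Follow expert $I_t=\arg\min_i\{s_{<t}^i+(k^i-q^i)/\eta_t\}$.\\
-- Observe the loss vector $s_t$.
\end{quote}
The learning rate is nonincreasing in $t$. It may depend on past
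losses, but not on the value of $q$. The actual loss of FPL is
$u_t=s_t^{I_t}$, and its expected loss is $\ell_t=E[u_t]$. We exclude
$d=1$ because it allows all $q^i$ to be equal, in which case the
perturbation has no effect.

\paradot{Infeasible FPL}
The infeasible FPL (IFPL) sees $s_t$ in advance. It follows
$J_t=\arg\min_i\{s_{1:t}^i+(k^i-q^i)/\eta_t\}$ and has expected loss
$r_t=E[s_t^{J_t}]$. The following is Lemma~1, Theorem~2 and
Corollary~3 of \cite{HP05}, specialized to our setting. Their proofs
use only the marginal distributions of $q$.

\begin{lemma}[IFPL bounded by the best expert \cite{HP05}]\label{lemIFPL}
For exponentially distributed $q^i$ with any joint distribution,
$E[\max_i\{q^i-k^i\}]\leq1$, and
$r_{1:T}\leq s_{1:T}^i+k^i/\eta_T$ for all $i$.
\end{lemma}

\paradot{The race}
For a probability vector $w$ with positive entries, let
$V^i=\e^{-q^i}/w^i$. This variable is uniform on $[0,1/w^i]$. By the
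Borel--Cantelli lemma and pairwise independence, almost surely the
$V^i$ are distinct and only finitely many lie below any given level.
Let $V=V^I$ be the smallest and $V'$ the second smallest, and call
$\Gamma=\ln(V'/V)$ the {\em gap}. Note that
$V\leq z^*:=1/\max_iw^i$.

At time $t$, FPL runs this race with weights
$w_t^i\propto\e^{-\eta_ts_{<t}^i-k^i}$. Its winner is $I_t$, and we
write $V_t$ and $\Gamma_t$ for its minimum and gap. Since losses lie
in $[0,1]$, we have $J_t=I_t$ whenever $\Gamma_t>\eta_t$.

\paradot{Rates}
We put $\nu=\lfloor d/2\rfloor$ and
$\exp_j(x)=\sum_{a=0}^jx^a/a!$. The letters $c$ and $C$ denote
positive absolute constants, which may change from line to line. For
$0<\eta\leq1$ and $x\geq0$ define
\[
\begin{array}{c|cccc}
 d & 2,3 & 4,5 & 6,7 & \geq8\\ \hline
 \beta_d(\eta) & \eta^{1/3} & \eta^{2/3} & \eta\ln(\e/\eta) & \eta\\
 \varphi_d(x) & (1+x)^{3/4} & (1+x)^{3/5} &
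   \sqrt{(1+x)\ln(\e+x)} & \sqrt{1+x}
\end{array}
\]
In each case $1\leq\varphi_d(x)\leq1+x$, the ratio
$\varphi_d(x)/\sqrt{1+x}$ is nondecreasing, and
\begin{equation}\label{eqBal}
 \tfrac12\varphi_d(x)\leq(1+x)\,\beta_d\big(1/\varphi_d(x)\big)
 \leq2\varphi_d(x).
\end{equation}

\paradot{Motivation of the rates}
The following heuristic guides the proofs. About $Z$ of the $V^i$ are
expected below level $Z$. Under $d$-wise independence, the chance
that there are none may be as large as $Z^{-\nu}$, instead of
$\e^{-Z}$. About $\eta Z^2$ pairs in $[Z,2Z]$ are expected to be
within a factor $\e^\eta$ of each other. Conditioning on such a pair
uses up two degrees of independence, so the pair may lead the race
with probability $Z^{-(\nu-1)}$. Level $Z$ thus contributes
$\min\{Z^{-\nu},\eta Z^{3-\nu}\}$ to $P[\Gamma\leq\eta]$. The sum
over $Z=1,2,4,\dots$ is of order $\beta_d(\eta)$, which is $O(\eta)$
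exactly when $\nu\geq4$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Near-Ties under Limited Independence}\label{secTies}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The first lemma is of a known type. For equal probabilities it
follows from \cite[Thm.23]{BGP12}.

\begin{lemma}[Probability that no event occurs]\label{lemVoid}
Consider countably many $2j$-wise independent events whose
probabilities sum to at least $\mu\geq0$. The probability $P_0$ that
none of them occurs is at most $1/\exp_j(\mu)$.
\end{lemma}

\paradot{Proof}
By a limit argument we may assume finitely many events $A_l$, with
probabilities $0<p_l<1$. The variables
$\prod_{l\in S}(p_l-\one_{A_l})/\sqrt{p_l(1-p_l)}$ with $|S|\leq j$
are orthonormal. Bessel's inequality, applied to the indicator that
no event occurs, gives
\[
 P_0^2\sum_{|S|\leq j}\ \prod_{l\in S}\frac{p_l}{1-p_l}\ \leq\ P_0 .
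\]
Expand the sum as a power series in the $p_l$. Every monomial of
degree at most $j$ appears with coefficient 1. In
$\exp_j(\sum_lp_l)$ its coefficient is at most 1. So the sum is at
least $\exp_j(\mu)$.
\qed

\begin{lemma}[Winner and gap of the race]\label{lemRace}
For all weights $w$, all $i$, $\gamma>0$ and $0<Z\leq\infty$,
\begin{align*}
 i)\quad & P[V>Z]\leq\nu!\,Z^{-\nu},\\
 ii)\quad & P[I=i]\geq w^i/2,\\
 iii)\quad & P[I=i,\ V\leq Z,\ \Gamma\leq\gamma]
   \leq w^i(\e^\gamma-1)R_\nu(Z),\qquad
   R_\nu(Z):=\int_0^Z\frac{z\,dz}{\exp_{\nu-1}((z-2)_+)}.
\end{align*}
\end{lemma}

\paradot{Proof}
$(i)$ For $Z>z^*$ the probability is zero. Otherwise
$\sum_lP[V^l\leq Z]=Z$, and Lemma~\ref{lemVoid} applies.

$(ii)$ Given $V^i=z\leq1$, pairwise independence and the union bound
show that $i$ wins with probability at least $1-z$. Integrate against
the density $w^i$.

$(iii)$ On the event in question, $z=V^i$ is at most
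$\min\{Z,z^*\}$, some $j\neq i$ has $V^j\in[z,\e^\gamma z]$, and all
other $V^l$ exceed $z$. Given $V^i=z$, the condition on $V^j$ has
probability at most $w^j(\e^\gamma-1)z$. Given both $V^i$ and $V^j$,
the events $\{V^l\leq z\}$ with $l\neq i,j$ are $(d-2)$-wise
independent. Their probabilities sum to $z(1-w^i-w^j)\geq(z-2)_+$,
because $z\leq z^*$. Apply Lemma~\ref{lemVoid}, sum over $j$, and
integrate over $z$.
\qed

For $Z\geq1$ we have
\begin{equation}\label{eqR}
 R_1(Z)\leq Z^2,\qquad R_2(Z)\leq CZ,\qquad
 R_3(Z)\leq C\ln(\e Z),\qquad R_4(\infty)<7.
\end{equation}
The last bound follows from $6\exp_3(x)\geq(x+2)(x^2+x+3)$, which
gives $R_4(\infty)\leq2+\int_0^\infty6\,dx/(x^2+x+3)<7$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{FPL bounded by Infeasible FPL}\label{secFFPL}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Under full independence, $\ell_t\leq\e^{\eta_t}r_t$
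\cite[Thm.4]{HP05}. The next theorem replaces this inequality.

\begin{theorem}[FPL bounded by IFPL]\label{thStab}\hfill
\begin{itemize}
\item[$i)$] For $d\geq2$ and $\eta_t\leq1$, we have
 $\ell_t-r_t\leq P[\Gamma_t\leq\eta_t]\leq C\beta_d(\eta_t)$.
\item[$ii)$] For $d\geq8$ there are constants $\sigma_d\leq14$ with
 $\sigma_d=1+2^{-\Omega(d)}$ such that
 \[
  P[I_t=i]\leq\e^{\sigma_d\eta_t}P[J_t=i]\quad\forall i.
 \]
 Hence $\ell_t\leq\e^{\sigma_d\eta_t}r_t$ and
 $\ell_t-r_t\leq\sigma_d\eta_t\ell_t$.
\end{itemize}
\end{theorem}

\paradot{Proof}
$(i)$ We may assume $\nu\leq4$. Put $\eta=\eta_t$ and
$Z=\eta^{-1/3}$. By Lemma~\ref{lemRace} and (\ref{eqR}),
\[
 \ell_t-r_t\leq P[I_t\neq J_t]\leq P[\Gamma_t\leq\eta]
 \leq\nu!\,Z^{-\nu}+2\eta R_\nu(Z)\leq C\beta_d(\eta).
\]

$(ii)$ Lemma~\ref{lemRace}$(ii,iii)$ and (\ref{eqR}) show that, for
all weights and all $\gamma>0$,
\begin{equation}\label{eqMult}
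 P[I=i,\ \Gamma\leq\gamma]\leq\sigma_d(\e^\gamma-1)P[I=i]
\end{equation}
holds with $\sigma_d=14$. In the race at time $t$, let
$f(x)=P[\e^xV^i<V^j\ \forall j\neq i]$. This is the winning
probability of $i$ after $w^i$ is multiplied by $\e^{-x}$ and the
weights are renormalized. So (\ref{eqMult}) gives
$f(x+\gamma)\geq(1-\sigma_d(\e^\gamma-1))f(x)$. Iterating with
$\gamma=\eta_t/m$ and letting $m\to\infty$, we get
$f(\eta_t)\geq\e^{-\sigma_d\eta_t}f(0)$. Now $f(0)=P[I_t=i]$, and
$f(\eta_t)\leq P[J_t=i]$ because $s_t\in[0,1]^n$. The loss
inequalities follow by summing against $s_t^i$ and using
$\e^{-x}\geq1-x$.

It remains to improve (\ref{eqMult}) for large $d$. As in
\cite{Ind01}, we use inclusion-exclusion at low levels and a moment
bound at high ones. Let $z\leq z^*$, $|A|\leq2$ and
$\Pi_A(z)=\prod_{l\notin A}(1-w^lz)$. Given $(V^l)_{l\in A}$, the
probability that all other $V^l$ exceed $z$ differs from $\Pi_A(z)$
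by at most
\[
 \eps(z):=\min\Big\{\frac{z^{d-2}}{(d-2)!},\
   \frac1{\exp_{\nu-1}((z-2)_+)}\Big\}.
\]
Indeed, both numbers lie between the same Bonferroni sums of orders
$d-3$ and $d-2$, and both obey Lemma~\ref{lemVoid}. Put
$\eps_d=\int_0^\infty(1+z)\eps(z)dz$. We repeat the proof of
Lemma~\ref{lemRace}$(iii)$, use
$\sum_{j\neq i}w^j\Pi_{\{i,j\}}=-\Pi_{\{i\}}'$, and integrate by
parts:
\begin{align*}
 \frac{P[I=i,\ \Gamma\leq\gamma]}{\e^\gamma-1}
 &\leq w^i\int_0^{z^*}z\big(\eps(z)-\Pi_{\{i\}}'(z)\big)dz
 \ \leq\ w^i\int_0^{z^*}\big(z\eps(z)+\Pi_{\{i\}}(z)\big)dz\\
 &\leq P[I=i]+w^i\eps_d\ \leq\ (1+2\eps_d)P[I=i].
\end{align*}
So we may take $\sigma_d=\min\{14,1+2\eps_d\}$. Let $d$ be large and
$z_0=(d-2)/(2\e)$. For $z\leq z_0$ we have $\eps(z)\leq2^{2-d}$. For
$z>z_0$ we have $\eps(z)\leq(j/(z-2))^j$ with
$j=\lfloor z_0/4\rfloor$. Hence
$\eps_d=O(d^22^{-j})=2^{-\Omega(d)}$.
\qed

\paradot{Remark}
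For finite $n$ we have $V\leq n$. So the inequalities in $(ii)$ also
hold for $d<8$, with $\sigma_d$ replaced by $2R_\nu(n)$. Rates slower
than $\sqrt T$ therefore require a class that is large compared with
some power of $T$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{\boldmath Regret Bounds and Choices for $\eta_t$}\label{secBounds}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We give a bound in terms of the sequence length, and then two in
terms of the loss. The parameter $K>0$ is free. Natural choices are
$K=\ln n$ for uniform complexities $k^i=\ln n$, and $K=1$ for a
countable class.

\begin{theorem}[FPL bound for dynamic $\eta_t$ and $d\geq2$]\label{thT}
For $\eta_t=1/\varphi_d(t/K)$,
\[
 \ell_{1:T}\leq s_{1:T}^i+(k^i+CK)\,\varphi_d(T/K)\qquad\forall i,T.
\]
\end{theorem}

\paradot{Proof}
Theorem~\ref{thStab}$(i)$ and (\ref{eqBal}) give
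\[
 \ell_{1:T}-r_{1:T}
 \leq C\sum_{t=1}^T\frac{\varphi_d(t/K)}{1+t/K}
 \leq C\frac{\varphi_d(T/K)}{\sqrt{1+T/K}}
      \sum_{t=1}^T\frac1{\sqrt{1+t/K}}
 \leq2CK\varphi_d(T/K).
\]
Add the bound of Lemma~\ref{lemIFPL}.
\qed

\begin{theorem}[FPL bound for self-confident $\eta_t$ and $d\geq8$]\label{thSelf}
Let $\eta_t=\sqrt{K/(2\sigma_d(\ell_{<t}+1))}$ and
$\kappa^i=\sigma_d(\sqrt K+k^i/\sqrt K)^2$. Then
\[
 \ell_{1:T}\leq s_{1:T}^i+\sqrt{2\kappa^i(s_{1:T}^i+1)}+2\kappa^i
 \qquad\forall i,T.
\]
\end{theorem}

\paradot{Proof}
Given Theorem~\ref{thStab}$(ii)$, the argument of \cite[Thm.7]{HP05}
applies. Since
$\ell_t/\sqrt{\ell_{<t}+1}\leq2(\sqrt{\ell_{1:t}}-\sqrt{\ell_{<t}})$,
we have
$\ell_{1:T}-r_{1:T}\leq\sigma_d\sum_t\eta_t\ell_t
\leq\sqrt{2\sigma_dK\ell_{1:T}}$. With Lemma~\ref{lemIFPL} this gives
$\ell_{1:T}-s_{1:T}^i\leq\sqrt{2\kappa^i(\ell_{1:T}+1)}$. Solving for
$\ell_{1:T}$ yields the claim.
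\qed

For $\sigma_d=1$ this would be exactly the bound of
\cite[Thm.7]{HP05}. The two-level hierarchy of \cite[Sec.6]{HP05}
uses FPL only through bounds of this form. If its two levels receive
8-wise independent vectors that are independent of each other, its
regret is therefore $O\big(\sqrt{s_{1:T}^i(k^i+1)}+k^i+1\big)$ for
arbitrary weights.

For $d<8$ we do not have the multiplicative inequality of
Theorem~\ref{thStab}$(ii)$. A loss bound with the right rate still
holds down to $d=4$. Its proof charges losses to the growth of the
leader's score.

\begin{theorem}[FPL bound for static $\eta$ and $d\geq4$]\label{thL}
For $\eta_t=\eta\leq1$,
\[
 \ell_{1:T}\leq\big(1+C\beta_d(\eta)\big)
   \Big(s_{1:T}^i+\frac{k^i+1}\eta\Big)\qquad\forall i,T.
\]
In particular, let $K\geq1$ and $\eta=1/\varphi_d(L/K)$. Then
$\ell_{1:T}\leq s_{1:T}^i+CK\varphi_d(L/K)$ whenever $k^i\leq K$ and
$s_{1:T}^i\leq L$.
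\end{theorem}

\paradot{Proof}
We may assume $2\leq\nu\leq4$. Define
\[
 X_t=\min_j\{\eta s_{<t}^j+k^j-q^j\},\qquad
 \Lambda_t=-\ln\sum_j\e^{-\eta s_{<t}^j-k^j},\qquad
 \Lambda=\Lambda_{T+1}.
\]
Both sequences are nondecreasing, and $V_t=\e^{X_t-\Lambda_t}$. The
$\Lambda_t$ are deterministic and nonnegative, with
$\Lambda\leq\eta s_{1:T}^i+k^i$ and
$\frac\eta2\sum_jw_t^js_t^j\leq\Lambda_{t+1}-\Lambda_t\leq1$. For
$\gamma\leq1$, Lemma~\ref{lemRace}$(iii)$ therefore gives
\begin{equation}\label{eqA}
 E\sum_{t=1}^T\eta u_t\one\{V_t\leq Z,\ \Gamma_t\leq\gamma\}
 \leq4\Lambda\gamma R_\nu(Z).
\end{equation}
We also claim that
\begin{equation}\label{eqB}
 E\sum_{t=1}^T(X_{t+1}-X_t)\one\{V_t>Z\}\leq C(\Lambda+1)Z^{-\nu}.
\end{equation}
The left side is the integral over $y\in\mathbb R$ of the probability
that some $t\leq T$ has $X_t\leq y+\ln Z<X_{t+1}$ and $V_t>Z$. Such a
$t$ has $\Lambda_t<y$, so $y>0$. Let $\tau$ be the last $t\leq T$
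with $\Lambda_t<y$. It is deterministic, and
$\Lambda_{\tau+1}\leq\min\{y+1,\Lambda\}$. The event implies
$X_{\tau+1}>y+\ln Z$, and hence
$V_{\tau+1}>Z\e^{\max\{-1,\,y-\Lambda\}}$. Integrating
Lemma~\ref{lemRace}$(i)$ over $y>0$ proves (\ref{eqB}).

In step $t$ the leader's score grows by $\eta u_t$, and all other
scores are already at least $X_t+\Gamma_t$. Thus
\begin{equation}\label{eqC}
 X_{t+1}-X_t\geq\min\{\eta u_t,\Gamma_t\}\geq u_t\min\{\eta,\Gamma_t\}.
\end{equation}
We bound $\eta\ell_{1:T}=E\sum_t\eta u_t$ by covering the steps with
three kinds of events.

Steps with $\Gamma_t>\eta$ contribute at most
$E[X_{T+1}-X_1]\leq\eta s_{1:T}^i+k^i$. Here we use (\ref{eqC}),
$E[q^i]=1$ and Lemma~\ref{lemIFPL}.

Steps with $\Gamma_t\leq\eta$ and $V_t\leq\eta^{-1/3}$ contribute at
most $C\Lambda\beta_d(\eta)$, by (\ref{eqA}) and (\ref{eqR}).

Finally, for $j\geq0$ put $Z=2^j\eta^{-1/3}$ and
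$\gamma=2^{-3j/2}\eta$, and consider the steps with $Z<V_t\leq2Z$. If
$\Gamma_t\leq\gamma$ we use (\ref{eqA}). Otherwise (\ref{eqC}) gives
$\eta u_t\leq\frac\eta\gamma(X_{t+1}-X_t)$, and we use (\ref{eqB}).
Since $\eta/\gamma=\gamma Z^3$, these steps contribute at most
\[
 C(\Lambda+1)\,\gamma\,\big(R_\nu(2Z)+Z^{3-\nu}\big)
 \leq C(\Lambda+1)\,2^{-j/2}\beta_d(\eta),
\]
where we used (\ref{eqR}) and $\nu\geq2$. Summing all contributions
proves the first assertion. The second follows from (\ref{eqBal}).
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Perturbations with Many Near-Ties}\label{secBad}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section $\nu\in\{1,2,3\}$ and $d=2\nu+1$. We construct
$d$-wise independent uniform variables whose two smallest values are
often very close.

Call a bounded function $g$ on $[0,1)^m$ {\em $d$-null} if, for every
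set $D$ of at most $d$ coordinates, its integral over the coordinates
outside $D$ vanishes. If $g\geq-1$ is $d$-null, then $1+g$ is the
density of a $d$-wise independent vector with uniform marginals. So
we look for a $d$-null function which is large on near-ties and
nowhere very negative.

For $u\in[0,1)^m$, let $N$ be the number of coordinates below
$\frac12$, and let $\zeta=(2N-m)/\sqrt m$. For a function $f\geq0$ of
$\zeta$ put $\|f\|_j=\int(1+\zeta^2)^jf\,du$.

\begin{lemma}[Moment correction]\label{lemMom}
There is an $m_0$ such that the following holds for $m\geq m_0$ and
$0\leq j\leq3$. For every function $f\geq0$ of $\zeta$ there is a
function $\chi$ of $\zeta$ with $|\chi|\leq C\|f\|_j$ for which
$\hat f(\zeta):=f(\zeta)+f(-\zeta)-\chi(\zeta)$ is $(2j+1)$-null.
\end{lemma}

\paradot{Proof}
Take $\chi=\one\{|\zeta|\leq1\}\sum_{a=0}^j\theta_a\zeta^{2a}$, with
coefficients determined by $\int\zeta^{2b}\chi=2\int\zeta^{2b}f$ for
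$0\leq b\leq j$. By the central limit theorem, the matrix
$\big(\int_{|\zeta|\leq1}\zeta^{2a+2b}du\big)_{a,b}$ of this system
tends to a positive definite matrix as $m\to\infty$. So for
$m\geq m_0$ a solution exists and $|\chi|\leq C\|f\|_j$.

Both $\hat f$ and the distribution of $\zeta$ are even. Hence
$\hat f$ is orthogonal to all polynomials in $N$ of degree at most
$2j+1$. For $|S|\leq2j+1$, symmetry in the coordinates gives
\[
 \int\hat f\prod_{i\in S}\one\{u_i<\tfrac12\}\,du
 =\binom m{|S|}^{-1}\int\hat f\binom N{|S|}du=0 .
\]
The marginal of $\hat f$ on a set $D$ with $|D|\leq2j+1$ is a linear
combination of these products with $S\subseteq D$. It is also
orthogonal to all of them, so it is zero.
\qed

We next plant near-ties at a single level. Cut $[0,1)$ into $4M$
equal {\em cells}, so that each quarter contains $M$ of them. Let
$\CC$ be the set of $u$ for which two coordinates share a cell in
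$[\frac14,\frac12)$.

\begin{lemma}[Near-ties at one level]\label{lemOne}
For $m\geq m_0+2$ and $M\geq m^2$ there are symmetric functions $g_m$
and $f_m\geq0$ on $[0,1)^m$ with the following properties.
\begin{itemize}
\item[$i)$] $g_m$ is $d$-null, and
 $g_m\geq f_m-\frac12\one_\CC-Cm^3/M$.
\item[$ii)$] Let $Q\subset[\frac14,\frac12)$ be a cell. The integral
 of $f_m$ over the set where the two smallest coordinates lie in $Q$
 is at least $c\,m^{3-\nu}/M^2$.
\end{itemize}
\end{lemma}

\paradot{Proof}
On $m-2$ coordinates, let $f=\alpha2^{m-2}\one\{N=0\}$. Then
$\|f\|_{\nu-1}\leq\alpha m^{\nu-1}$. Choose $\alpha=c\,m^{1-\nu}$
with $c$ so small that Lemma~\ref{lemMom}, with $j=\nu-1$, gives
$|\chi|\leq\frac12$. The function $\psi=\hat f$ is $(d-2)$-null, and
\[
 f-\tfrac12\ \leq\ \psi\ \leq\
 \bar\psi:=\alpha2^{m-2}\one\{N=0\mbox{ or }N=m-2\}+\tfrac12 .
\]

Return to $m$ coordinates. Let $\pi_i=\lfloor4Mu_i\rfloor\bmod M$ be
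the {\em position} of the cell of $u_i$ within its quarter. Under
Lebesgue measure, positions and quarters are independent. Let $\EE_0$
be the set where all positions differ. Let $\EE_{ij}$ be the set
where $\pi_i=\pi_j$ is the only coincidence. Writing $u_{-ij}$ for
$u$ without coordinates $i$ and $j$, define
\[
 \lambda_{ij}=\one\{u_i,u_j\in[\tfrac14,\tfrac12)\}\,\psi(u_{-ij}),
 \qquad \rho=\frac1{M-m+1}.
\]

We claim that $\lambda_{ij}\cdot(\one_{\EE_{ij}}-\rho\one_{\EE_0})$
is $d$-null. The first factor depends only on quarters and the second
only on positions. So the integral over the coordinates outside $D$
is the product of the integrals of the two factors. If $i,j\in D$,
the first integral vanishes, because $\psi$ is $(d-2)$-null.
Otherwise, say $j\notin D$, and fix all positions except $\pi_j$. If
two of them coincide, both indicators are zero. If not, exactly one
value of $\pi_j$ gives $\EE_{ij}$, and $M-m+1$ values give $\EE_0$.
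So the second integral vanishes, which proves the claim.

The subtracted part $\rho\sum_{i<j}\lambda_{ij}\one_{\EE_0}$ is at
most
\[
 F:=\rho\sum_{i<j}\one\{u_i,u_j<\tfrac12\}\,\bar\psi(u_{-ij}),
\]
which is a nonnegative function of $N$. Since $\zeta^2\leq m$ and
$\int(1+\zeta^2)^\nu du\leq C$,
\[
 \|F\|_\nu\leq\rho\,m^2\big(2\alpha(1+m)^\nu+C\big)\leq Cm^3/M .
\]
Lemma~\ref{lemMom} with $j=\nu$ gives a $d$-null function
$\hat F\geq F-Cm^3/M$. Set
\[
 g_m=\hat F+\sum_{i<j}\lambda_{ij}(\one_{\EE_{ij}}-\rho\one_{\EE_0}),
 \qquad
 f_m=\sum_{i<j}\one_{\EE_{ij}}
   \one\{u_i,u_j\in[\tfrac14,\tfrac12)\}f(u_{-ij}).
\]
Then $(i)$ holds, because $\psi\geq f-\frac12$ and the $\EE_{ij}$ are
disjoint.

For $(ii)$, note that $f(u_{-ij})$ vanishes unless all its arguments
are at least $\frac12$. So the integral equals
$\binom m2(4M)^{-2}\alpha$ times the probability that $m-2$ uniform
positions differ from each other and from that of $Q$. This
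probability is at least $1-\binom m2/M\geq\frac12$.
\qed

One level would be enough for $d\leq5$. The logarithm for $d=7$
requires near-ties at many levels at once. We arrange the levels so
that their terms $-\frac12\one_\CC$ do not add up.

\begin{theorem}[Near-ties at all levels]\label{thBad}
There are constants $a_0\geq2$ and $0<c_0\leq\frac12$ with the
following property. Let $a_0\leq a_1\leq h$ and $M$ be integers with
$4^{3a_1}\leq c_0M$. Put $p_a=4^{a-h}$, and cut each interval
$W_a=[p_a/4,p_a/2)$ into $M$ equal cells. Then there is an
exchangeable, $d$-wise independent vector of $4^h$ uniform variables
on $[0,1)$ such that
\[
 P[\mbox{the two smallest coordinates lie in }Q]
 \geq c\,4^{a(3-\nu)}/M^2
\]
for all $a_0\leq a\leq a_1$ and all cells $Q$ of $W_a$.
\end{theorem}

\paradot{Proof}
For $u\in[0,1)^{4^h}$ let $S_a=\{i:u_i<p_a\}$. Let $\CC_a$ be the set
where two coordinates share a cell of $W_a$. Let $B_a$ be the set
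where $4^a/2\leq|S_a|\leq2\cdot4^a$ and no $\CC_b$ with
$a<b\leq a_1$ occurs. On $B_a$ define
\[
 G_a(u)=g_{|S_a|}(u_{S_a}/p_a),\qquad
 F_a(u)=f_{|S_a|}(u_{S_a}/p_a),
\]
and let both be zero elsewhere. Lemma~\ref{lemOne} applies if $a_0$
is large and $c_0$ is small.

For $b>a$ we have $W_b\subset[p_a,1)$. So once $S_a=S$ is fixed,
membership in $B_a$ depends only on the coordinates outside $S$. For
$|D|\leq d$, the integral of $G_a\one\{S_a=S\}$ over the coordinates
in $S\setminus D$ is therefore zero. Summing over $S$ shows that
$G_a$ is $d$-null.

The sets $B_a\cap\CC_a$ are disjoint by construction. Hence, for
small $c_0$,
\[
 1+\sum_aG_a\ \geq\ 1+\sum_aF_a-\frac12-\frac{C4^{3a_1}}M
 \ \geq\ \sum_aF_a\ \geq\ 0 .
\]
We take $1+\sum_aG_a$ as the density of our vector.

Under Lebesgue measure, $|S_a|$ is binomial with mean $4^a$, and a
union bound shows that $\CC_b$ has measure at most $16^b/M$. By
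Chebyshev's inequality, $B_a$ has measure at least
$1-4^{1-a}-\sum_{b\leq a_1}16^b/M\geq\frac12$. Given $S_a$ and the
coordinates outside it, $u_{S_a}/p_a$ is uniform. Integrating $F_a$
and using Lemma~\ref{lemOne}$(ii)$ gives the claim.
\qed

Two points of one cell have ratio at most $1+1/M$. Take $M$ large and
$a_1$ maximal, and sum over all cells and levels. For uniform weights
this gives $P[\Gamma\leq1/M]\geq c\beta_d(1/M)$. So the bound on the
gap in Theorem~\ref{thStab}$(i)$ has the right order.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bound on the Regret}\label{secLow}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now show that Theorem~\ref{thT} is tight for $d\leq7$, even if the
exponential distribution is replaced by another one.

\begin{theorem}[FPL lower bound for $d\leq7$]\label{thLow}
There are absolute constants $c,C_0>0$ such that the following holds.
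Let $2\leq d\leq7$, let $C_0\ln n\leq T\leq n<\infty$, and let all
$k^i$ be equal. For every distribution on $\mathbb R$ without atoms,
there is a $d$-wise independent vector $q$ with these marginals such
that, for every nonincreasing sequence $\eta_t>0$, some loss sequence
in $\{0,1\}^n$ gives
\[
 \ell_{1:T}\ \geq\ s_{1:T}^{min}+c\,\ln n\cdot\varphi_d(T/\ln n).
\]
For exponential marginals, this also holds for nonincreasing learning
rates that depend on past losses.
\end{theorem}

\paradot{Proof}
We may assume $d=2\nu+1$. Write $q^i=\xi(U^i)$ with $U^i$ uniform and
$\xi$ strictly decreasing. Put $H=\lfloor\log_4n\rfloor$ and
$M=\lceil\varphi_d(T/\ln n)\rceil$. Let $a_1$ be the largest integer
with $4^{3a_1}\leq c_0M$. If $C_0$ is large, then $n$ and $M$ are
large and $M\leq2n$. In particular $2a_0\leq a_1\leq H/3$.

{\em Choice of $q$.} For $1\leq j\leq H-2$ let
$\Delta_j=\xi(4^{-j-1})-\xi(4^{-j})$, and put
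\[
 \Delta=\sum_j\Delta_j=\xi(4^{1-H})-\xi(\tfrac14),\qquad
 \eta^*=\frac{16\Delta}{HM}.
\]
Call $j$ {\em narrow} if $\Delta_j\leq8\Delta/H$. Fewer than $H/8$
indices are not narrow. So for each $a\in[a_0,a_1]$, the index $h-a$
is narrow for at least three quarters of the integers $h\in(H/2,H]$.
By averaging, we can fix such an $h$ with
\[
 \sum_{a=a_0}^{a_1}4^{a(3-\nu)}\one\{h-a\mbox{ is narrow}\}
 \ \geq\ \frac34\sum_{a=a_0}^{a_1}4^{a(3-\nu)}
 \ \geq\ c\,M\beta_d(1/M).
\]
Call the first $4^h$ experts the {\em group}. Draw their $U^i$ as in
Theorem~\ref{thBad}, and draw all other $U^i$ independently.

If $h-a$ is narrow, then $\xi$ varies by at most $8\Delta/H$ over
$W_a$. It therefore varies by at most $\eta^*$ on at least half of
the cells of $W_a$. Let $\theta$ be the probability that the two
largest $q^i$ in the group differ by at most $\eta^*$. Summing
Theorem~\ref{thBad} over these cells gives
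$\theta\geq c\beta_d(1/M)$. Put $T_1=2\lfloor T/4\rfloor$.

{\em Case $\eta_{T_1}>\eta^*$.} Split the group into halves $A$ and
$B$. Up to time $T_1$, give loss 0 to $B$ in odd steps and to $A$ in
even steps, and loss 1 to everyone else. Afterwards all losses are 0.
Then $s_{1:T}^{min}=T_1/2$.

Consider an odd step and the following even step. If the group's
largest $q^i$ belongs to $A$, FPL suffers loss 1 in the odd step. If
it belongs to $B$, FPL suffers loss 1 in the even step. If it belongs
to $A$ and a member of $B$ is within $\eta^*$ of it, FPL suffers loss
1 in both. By exchangeability, the last event has probability at
least $\theta/4$. By (\ref{eqBal}), the regret is at least
\[
 T_1\theta/8\ \geq\ cT\beta_d(1/M)\ \geq\
 c\ln n\cdot\varphi_d(T/\ln n).
\]

{\em Case $\eta_{T_1}\leq\eta^*$.} Let all losses be 0 up to time
$T_1$. Afterwards give loss 0 to expert 1 and loss 1 to everyone
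else. We have $U^1\geq\frac14$ with probability $\frac34$. By
Lemma~\ref{lemVoid} with $j=1$ and $\mu=3$, with probability at least
$\frac34$ some $2\leq i\leq4^H$ has $U^i<4^{1-H}$. If both events
occur, then $q^i-q^1>\Delta$. In that case FPL does not follow expert
1 as long as its lead is at most $\Delta/\eta^*=HM/16$. The regret is
therefore at least
\[
 \tfrac12\min\{T/2,\ HM/16\}\ \geq\ c\ln n\cdot\varphi_d(T/\ln n).
\]

{\em Loss-dependent rates.} For exponential marginals all $\Delta_j$
are equal, so every $j$ is narrow and we can take $h=H$. Play the
alternating sequence up to time $T_1$. If the resulting $\eta_{T_1}$
exceeds $\eta^*$, finish as in the first case. Otherwise FPL has lost
at least $T_1/2$ so far, and experts $1,\dots,4^H$ have each lost
exactly $T_1/2$. The second case then applies from time $T_1+1$ on.
\qed

Taking $L=T$ and $K=\ln n$ shows that the rate in Theorem~\ref{thL}
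cannot be improved either.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Miscellaneous}\label{secMisc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{One polynomial for countably many experts}
Draw $b_0,\dots,b_7$ independently and uniformly from $[0,1)$, and
set
\[
 U^i=(b_0+b_1i+\dots+b_7i^7)\bmod1,\qquad q^i=-\ln U^i
 \qquad(i=1,2,\dots).
\]
Take eight distinct indices. Their Vandermonde matrix is invertible,
so every nontrivial integer combination of their $U^i$ is, modulo 1,
a nontrivial integer combination of the $b_j$. All nontrivial Fourier
coefficients of their joint distribution therefore vanish. So $q$ is
8-wise independent, and Theorems~\ref{thT}--\ref{thL} apply.

\paradot{Random bits and switches}
Let $n$ be finite, $k^i=\ln n\leq T$ and $\eta=\sqrt{(\ln n)/T}$. For
constant $\eta$ we have $I_{t+1}=J_t$. So for $d=8$,
Lemma~\ref{lemIFPL} and Theorem~\ref{thStab}$(i)$ bound both the
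regret and the expected number of changes of expert by
$O(\sqrt{T\ln n})$.

A total of $8b$ random bits suffices for this, where
$b=\lceil\log_2(nT^2)\rceil$. Evaluate a random polynomial of degree
at most 7 over the field with $2^b$ elements at $n$ distinct points.
Read the values as integers $0\leq y_i<2^b$, and use $(y_i+1)/2^b$ in
place of $U^i=\e^{-q^i}$. For the analysis, compare with
$U^i=(y_i+\theta_i)/2^b$, where the $\theta_i$ are independent and
uniform on $[0,1)$. These $U^i$ are uniform and 8-wise independent.
With probability at least $1-1/T$, all of them exceed $1/(nT)$. Then
rounding lowers each $q^i$ by at most $1/T$, and it changes $I_t$
only if $\Gamma_t\leq1/T$. By Lemma~\ref{lemRace}$(iii)$ this has
probability at most $14/T$. So the two algorithms differ in at most
15 steps in expectation.

\paradot{Adaptive adversary}
Suppose the losses may depend on past decisions of FPL. Then one
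draws a fresh $d$-wise independent vector in each step. The reduction
to fixed losses in \cite[Lem.12]{HP05} needs independence between
steps, but not between experts. Hence
Theorems~\ref{thT}--\ref{thL} carry over.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and Open Problems}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Table~\ref{tab} summarizes the results for uniform complexities. For
$d\geq8$ the regret has the minimax order, which no algorithm can
improve.

\begin{table}[t]\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
 $d$ & $P[\Gamma\leq\eta]$ & Regret & Loss in place of $T$\\ \hline
 $2,3$ & $\eta^{1/3}$ & $T^{3/4}(\ln n)^{1/4}$ & open\\
 $4,5$ & $\eta^{2/3}$ & $T^{3/5}(\ln n)^{2/5}$ & static $\eta$\\
 $6,7$ & $\eta\ln(\e/\eta)$ & $\sqrt{T\ln n\,\ln(T/\ln n)}$
   & static $\eta$\\
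 $\geq8$ & $\eta$ & $\sqrt{T\ln n}$ & static or adaptive $\eta$\\
 \hline
\end{tabular}
\caption{\label{tab}Worst-case orders over $d$-wise independent
perturbations. The regret is for the best learning rate and
$C_0\ln n\leq T\leq n$.}
\end{table}

\paradot{Dependent perturbations in online learning}
The bounds in \cite{KV05,HP05,DLN13} assume independence across
experts. The closest work we know with dependent perturbations is by
Dud\'{\i}k et al.\ \cite{DHL17}. In order to use an optimization
oracle, they perturb by fixed linear combinations of a few
independent variables. Their regret bound depends on the structure of
these combinations and grows with the number of variables. Our upper
bounds hold for every $d$-wise independent family and reach the
optimal order with eight variables. They do not make the minimization
over experts any cheaper.

\paradot{Comparison to min-wise hashing}
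Knudsen and St\"ockel \cite{KS15} determine how likely a given
element is to be the minimum for small $d$. This probability is
$O(1/n)$ for $d\geq5$, and can be larger for $d\leq4$. Conditioning
on one value and applying a moment bound to the rest is the standard
method there. Lemma~\ref{lemRace} does the same with two values. FPL
depends on how fast the winning probabilities change with the
weights, and this moves the threshold from five to eight. Collecting
a logarithm from many scales, as in Theorem~\ref{thBad}, also appears
in the lower bound of P\u{a}tra\c{s}cu and Thorup for linear probing
\cite{PT16}, with a different construction.

\paradot{Particular hash functions}
Theorem~\ref{thLow} says that 7-wise independence alone does not
guarantee optimal regret. The distribution in its proof depends on
$n$, $T$ and the marginal. A particular family with less than 8-wise
independence may still do well. We do not know the regret for the
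polynomials of Section~\ref{secMisc} when their degree is between 1
and 6.

\paradot{Loss bounds and constants}
The sum over levels in the proof of Theorem~\ref{thL} diverges for
$d\leq3$, and the right loss bound in this case is open. For
$4\leq d\leq7$ we proved a loss bound only for a static learning
rate. We also do not know the best value of $\sigma_8$.

\begin{thebibliography}{99}\small
\bibitem{ALST14} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari.
Online linear optimization via smoothing. In {\em Proc.\ COLT},
pages 807--823, 2014.

\bibitem{BGP12} I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled.
On $k$-wise independent distributions and Boolean functions.
arXiv:1201.3261, 2012.

\bibitem{BCFM00} A.~Z. Broder, M.~Charikar, A.~M. Frieze, and
M.~Mitzenmacher. Min-wise independent permutations.
{\em J.\ Computer and System Sciences}, 60:630--659, 2000.

\bibitem{DLN13} L.~Devroye, G.~Lugosi, and G.~Neu.
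Prediction by random-walk perturbation. In {\em Proc.\ COLT}, 2013.
arXiv:1302.5797.

\bibitem{DHL17} M.~Dud\'{\i}k, N.~Haghtalab, H.~Luo, R.~E. Schapire,
V.~Syrgkanis, and J.~W. Vaughan. Oracle-efficient online learning and
auction design. In {\em Proc.\ FOCS}, 2017.

\bibitem{Han57} J.~Hannan. Approximation to Bayes risk in repeated
play. In {\em Contributions to the Theory of Games III}, pages
97--139. Princeton University Press, 1957.

\bibitem{HP05} M.~Hutter and J.~Poland. Adaptive online prediction by
following the perturbed leader. {\em J.\ Machine Learning Research},
6:639--660, 2005. Numbering as in arXiv:cs/0504078.

\bibitem{Ind01} P.~Indyk. A small approximately min-wise independent
family of hash functions. {\em J.\ Algorithms}, 38:84--90, 2001.

\bibitem{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for
online decision problems. {\em J.\ Computer and System Sciences},
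71:291--307, 2005.

\bibitem{KS15} M.~B.~T. Knudsen and M.~St\"ockel. Quicksort, largest
bucket, and min-wise hashing with limited independence.
arXiv:1502.05729, 2015.

\bibitem{PPR09} A.~Pagh, R.~Pagh, and M.~Ru\v{z}i\'c. Linear probing
with constant independence. {\em SIAM J.\ Computing}, 39:1107--1120,
2009.

\bibitem{PT16} M.~P\u{a}tra\c{s}cu and M.~Thorup. On the
$k$-independence required by linear probing and minwise independence.
{\em ACM Trans.\ Algorithms}, 12(1), 2016. arXiv:1302.5127.

\bibitem{WC81} M.~N. Wegman and J.~L. Carter. New hash functions and
their use in authentication and set equality.
{\em J.\ Computer and System Sciences}, 22:265--279, 1981.
\end{thebibliography}

\end{document}
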